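\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\uu}{\mathbf u}
\newcommand{\ud}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\tm}{\widetilde m^0}
\newcommand{\hL}{\widehat{\mathcal L}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Self-protection and self-insurance: a short proof]
{Self-protection and self-insurance for general risk models:
a short proof of the BSDE characterization}
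\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the prevention problem of Ceci and Cretarola, in which an agent with
exponential utility lowers the frequency of claims by self-protection and their
size by self-insurance, in a general filtration. Their main theorem assumes that
the cumulative intensity and the total loss have exponential moments of all
orders. It identifies the Snell envelope of the null effort with the unique
solution of a backward stochastic differential equation (BSDE), and shows that
maximizers of the generator are optimal. We give a short, self-contained proof,
which needs only one exponential moment, of explicit order, for each of the two
variables. The arguments of the generator are written as conditional expectations
of a single absolutely continuous, non-adapted process. Verification then reduces
to a pathwise integration by parts, and existence to the inequalities of Jensen
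and Hardy and the contraction principle. No result from the theory of BSDEs is
used.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Self-protection, self-insurance, stochastic control,
BSDEs, marked point processes.

\noindent\textbf{AMS Classification:} 60G57, 60H10, 93E20, 91B30.

\section{Introduction}

An agent facing a stream of losses can spend money in two ways to contain them.
Self-protection makes claims less frequent, as a firewall does for cyber-attacks.
Self-insurance makes each claim smaller, as a backup of the data does. The
economic analysis of these two instruments goes back to \cite{EB}.

In continuous time, self-protection has been studied through backward stochastic
differential equations (BSDEs) in \cite{BHK}, for a constant underlying intensity,
and in \cite{BCCS}, for a contagion model. Ceci and Cretarola \cite{CC} control
frequency and severity together, and assume only the usual hypotheses on the
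filtration. Their main result, \cite[Theorem 3.8]{CC}, requires exponential moments
of all orders for the cumulative intensity and for the total loss. It states that
the Snell envelope of the null effort is the unique solution of a BSDE with an
orthogonal martingale term, and that every maximizer of the generator is an optimal
strategy. The proof has two parts. Verification combines the Bellman principle
\cite{EK} with It\^o's formula and martingale estimates under each controlled
measure. Existence is deduced from the general theorem of \cite{PPS} on BSDEs with
stochastic Lipschitz generators. That theorem extends \cite{EH} and rests on
weighted a priori estimates for all the components of a solution.

In this paper we derive both parts from one observation. Let $(R,\Theta,M)$ solve a
backward equation with terminal value $\Xi$ and drift $\phi$, and delete the
martingale terms. What remains is the non-adapted process
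\[
Q_t=\Xi-\int_t^T\phi_s\,\ud s .
\]
When $Q$ is suitably integrable, $R_{t^-}$ is its conditional expectation given the
past, and $R_{t^-}+\Theta(t,z)$ is its conditional expectation given the past and a
claim of size $z$ at time $t$ (Proposition \ref{prop:proj}). The generator is
linear in these two quantities for each effort. We can therefore compute with $Q$,
path by path, and take expectations at the end. For verification, we integrate by
parts a product of two functions of finite variation. For existence, Jensen's
inequality bounds the generator by $Q$ and Hardy's inequality bounds $Q$ by $\phi$,
which gives a contraction. This step needs no weighted estimate of the martingale
terms, and the whole computation takes place under the reference measure.

The result is Theorem \ref{thm:main}. It holds under the two moment conditions of
Assumption \ref{ass}, which follow from the hypotheses of \cite[Theorem 3.8]{CC} and
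also from the relaxed hypotheses of \cite[Remark 3.9]{CC}.

The ingredients have well-known sources. Taking the finite variation part as the
only unknown of a BSDE is the idea of Liang, Lyons and Qian \cite{LLQ}; see also
\cite{CN}. Weighted bounds on $\int_t^T\phi_s\,\ud s$ are part of the method of
\cite{EH,PPS}. The description of a jump integrand as a conditional expectation
under the Dol\'eans measure is classical, see \cite[Sections III.3c and III.4]{JS}.
Weights that are exponential in both the compensator and the number of jumps are
used by Confortola, Fuhrman and Jacod \cite{CFJ}. Their elementary approach, by
differential equations between jumps, is the closest in spirit to ours, but it
requires the filtration to be generated by the point process. Verification through
an adjoint process is standard, see \cite{EPQ}, and \cite{CF} for point processes.
Our contribution is to combine these ideas so that one projection identity does the
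work of both the a priori estimates and the martingale computations.

Section \ref{sec:model} recalls the model and writes the criterion under the
reference measure. Section \ref{sec:bsde} proves the projection identity, the
verification theorem and the existence theorem, and then the main result. Appendix
\ref{app} compares our integrability conditions with the relaxed ones of \cite{CC}.

\section{Modeling framework}\label{sec:model}

We work in the model of \cite{CC}. Fix $T>0$ and a filtered probability space
$(\Omega,\F,\PP^0;\mathbb F)$, where $\mathbb F=\{\F_t,\ t\in[0,T]\}$ satisfies the
usual hypotheses. Expectation under $\PP^0$ is denoted by $\E$. Claims of sizes
$Z_i$ occur at distinct times $T_i>0$. We write $m(\ud t,\ud z)$ for their jump
measure, $N_t$ for the number of claims up to time $t$, and
$J_t=\sum_{T_i\le t}Z_i$ for the cumulative loss. The compensator of $m$ is
\[
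\nu^0(\ud t,\ud z)=\lambda^0_t\,F(\ud z)\,\ud t ,
\]
where $F$ is a probability on $[0,+\infty)$ and $\lambda^0$ is a strictly positive
predictable process. We set $\tm=m-\nu^0$ and $\Lambda_t=\int_0^t\lambda_s^0\,\ud s$.

Time integrals $\int_s^t$ are over $(s,t]$, and integrals in $z$ are over
$[0,+\infty)$. We abbreviate $H*m_t=\int_0^t\int H(s,z)\,m(\ud s,\ud z)$, and
likewise for $\nu^0$ and $\tm$. For a real process $V$ we put
$V^*_T=\sup_{t\le T}|V_t|$.

A prevention effort is a predictable process $\uu=(u^{(1)},u^{(2)})$ with values in
$U=[0,\zeta_1]\times[0,\zeta_2]$. It is paid at the rate
$c(\uu)=c_1(u^{(1)})+c_2(u^{(2)})$, where $c_1,c_2$ are continuous, increasing and
null at $0$. It multiplies the intensity by $\gamma^{(1)}(u^{(1)})\in(0,1]$ and the
claim sizes by $\gamma^{(2)}(u^{(2)})\in[0,1]$, where $\gamma^{(1)},\gamma^{(2)}$
are continuous, non-increasing and equal to $1$ at $0$. The change of intensity is
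realized by the measure $\PP^{\uu}=L_T^{\uu}\cdot\PP^0$ on $\F_T$, where
\[
L_t^{\uu}=\exp\Big(\int_0^t\big(1-\gamma^{(1)}(u^{(1)}_s)\big)\lambda^0_s\,\ud s\Big)
\prod_{T_i\le t}\gamma^{(1)}(u^{(1)}_{T_i}).
\]
With initial capital $x_0$ and interest rate $r\ge0$, the terminal wealth is
$x_0e^{rT}+Y_T^{\uu}$, where
\[
Y_T^{\uu}=-\int_0^Te^{r(T-t)}c(\uu_t)\,\ud t
-\int_0^T\!\!\int e^{r(T-t)}\gamma^{(2)}(u^{(2)}_t)\,z\,m(\ud t,\ud z).
\]
For an exponential utility with risk aversion $\eta>0$, the agent's problem is
equivalent to
\begin{equation}\label{eq:problem}
\inf_{\uu\in\mathcal U}\E^{\PP^{\uu}}\big[e^{-\eta Y_T^{\uu}}\big].
\end{equation}
Here $\mathcal U$ is the class of \emph{admissible} efforts, those for which the
expectation is finite. We put $\Xi=e^{-\eta Y_T^{\mathbf 0}}$, where $\mathbf 0$ is
the null effort.

\begin{assumption}\label{ass}
$\E[\Xi^4]<+\infty$ and $\E[e^{267\Lambda_T}]<+\infty$.
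\end{assumption}

The constant $267$ is not optimized. Since $\Xi\le e^{\eta e^{rT}J_T}$, Assumption
\ref{ass} follows from the hypothesis of \cite[Theorem 3.8]{CC}, namely
\begin{equation}\label{eq:GEN}
\E[e^{a\Lambda_T}]<+\infty\quad\text{and}\quad\E[e^{aJ_T}]<+\infty
\qquad\text{for all }a>0 .
\end{equation}

Let $\kappa=\eta e^{rT}\max_Uc$. We shall use a clock $C$, which also counts the
claims, and a weight $w$:
\[
\rho_t=\kappa+\lambda^0_t,\qquad A_t=\int_0^t\rho_s\,\ud s,\qquad
C_t=A_t+N_t,\qquad w_t=e^{3A_t}\,4^{N_t}.
\]
The weight is chosen so that $\ud w_t=3w_{t^-}\,\ud C_t$. For $\uu\in U$ define
\begin{align*}
\alpha_t(\uu)&=\eta e^{r(T-t)}c(\uu)+\big(1-\gamma^{(1)}(u^{(1)})\big)\lambda^0_t
\ \in[0,\rho_t],\\
p_t(z,\uu)&=1-\gamma^{(1)}(u^{(1)})\,
e^{-\eta e^{r(T-t)}z(1-\gamma^{(2)}(u^{(2)}))}\ \in[0,1),
\end{align*}
and for an effort $\uu$ define
\[
G^{\uu}_t=\exp\Big(\int_0^t\alpha_s(\uu_s)\,\ud s\Big)
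\prod_{T_i\le t}\big(1-p_{T_i}(Z_i,\uu_{T_i})\big).
\]
Multiplying the explicit expressions above gives
\begin{equation}\label{eq:G}
L_T^{\uu}\,e^{-\eta Y_T^{\uu}}=G_T^{\uu}\,\Xi,\qquad 0<G^{\uu}_t\le e^{A_t}.
\end{equation}

\begin{proposition}\label{prop:adm}
Under Assumption \ref{ass}, $w_T\in L^2(\PP^0)$ and $C_T$ has moments of all orders.
For every effort $\uu$, the process $L^{\uu}$ is a martingale and $\uu$ is
admissible.
\end{proposition}

\begin{proof}
The process $256^{N_t}e^{-255\Lambda_t}$ is the stochastic exponential of
$255(N-\Lambda)$. It is a positive local martingale, so its expectation is at most
$1$. By the Cauchy--Schwarz inequality,
\[
\E[w_T^2]=e^{6\kappa T}\,
\E\Big[\big(256^{N_T}e^{-255\Lambda_T}\big)^{1/2}\big(e^{267\Lambda_T}\big)^{1/2}\Big]
<+\infty .
\]
The claim on $C_T$ follows from $e^{C_T}\le w_T$. Next, $L^{\uu}$ is the stochastic
exponential of $(\gamma^{(1)}(u^{(1)})-1)*\tm$. It is a local martingale dominated
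by $e^{\Lambda_T}$, hence a martingale. Finally, by \eqref{eq:G} the expectation in
\eqref{eq:problem} is at most $\E[e^{A_T}\Xi]<+\infty$.
\end{proof}

\section{The optimization problem and its BSDE}\label{sec:bsde}

Assumption \ref{ass} is in force throughout this section. Let
$\mathcal U(t,\mathbf 0)$ be the set of admissible efforts that vanish on $[0,t]$.
For such an effort $L^{\uu}_t=G^{\uu}_t=1$ a.s. By Bayes' rule and \eqref{eq:G}, the
Snell envelope of the null effort is
\begin{equation}\label{eq:W}
W_t^{\mathbf 0}:=\essinf_{\uu\in\mathcal U(t,\mathbf 0)}
\E^{\PP^{\uu}}\big[e^{-\eta Y_T^{\uu}}\,\big|\,\F_t\big]
=\essinf_{\uu\in\mathcal U(t,\mathbf 0)}\E\big[G_T^{\uu}\,\Xi\,\big|\,\F_t\big].
\end{equation}

\begin{definition}\label{def:spaces}
The solution spaces are as follows.
\begin{itemize}
\item $\mathcal L^2$ consists of the c\`adl\`ag adapted processes $R$ with
$\E\int_0^TR_t^2\,\ud t<+\infty$.
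\item $\hL$ consists of the predictable fields $\Theta(t,z)$ with
$\E[\Theta^2*\nu^0_T]<+\infty$.
\item $\mathcal L^\perp$ consists of the square integrable martingales $M$ such that
the product $M\,(H*\tm)$ is a martingale for every $H\in\hL$. Only the increments of
$M$ enter the BSDE, so we normalize $M_0=0$.
\end{itemize}
\end{definition}

We recall two basic properties of the compensator \cite[Theorems II.1.8 and
II.1.33]{JS}. If $H$ is predictable and nonnegative, then
$\E[H*m_T]=\E[H*\nu^0_T]$. If $H\in\hL$, then $H*\tm$ is a square integrable
martingale and satisfies the isometry $\E[(H*\tm_T)^2]=\E[H^2*\nu^0_T]$.

The BSDE of \cite{CC} is
\begin{equation}\label{eq:bsde}
\begin{split}
R_t=\Xi&-\int_t^T\!\!\int\Theta(s,z)\,\tm(\ud s,\ud z)\\
&-\int_t^T\esssup_{\uu\in\mathcal U}f(s,R_{s^-},\Theta(s,\cdot),\uu_s)\,\ud s+M_T-M_t,
\end{split}
\end{equation}
with generator
\begin{multline*}
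f(t,y,\theta,\uu)=-y\,\eta e^{r(T-t)}c(\uu)+\lambda^0_t\int\theta(z)\,F(\ud z)\\
-\gamma^{(1)}(u^{(1)})\lambda^0_t\int\Big[(\theta(z)+y)
\big(e^{-\eta e^{r(T-t)}z(1-\gamma^{(2)}(u^{(2)}))}-1\big)+\theta(z)\Big]F(\ud z).
\end{multline*}
(In \cite{CC} the predictable intensity is also written $\lambda^0_{t^-}$.)
Collecting the terms in $y$ and in $y+\theta$, we obtain
\begin{equation}\label{eq:f}
f(t,y,\theta,\uu)=-\alpha_t(\uu)\,y
+\lambda^0_t\int p_t(z,\uu)\,\big(y+\theta(z)\big)F(\ud z).
\end{equation}
Thus $f$ is linear in $(y,\theta)$ and, for all $\uu\in U$,
\begin{equation}\label{eq:lip}
|f(t,y,\theta,\uu)|\le\rho_t|y|+\lambda^0_t\int|y+\theta(z)|\,F(\ud z).
\end{equation}

\begin{remark}\label{rem:sel}
The essential supremum in \eqref{eq:bsde} is a pointwise maximum. Let $R$ be
c\`adl\`ag adapted and $\Theta\in\hL$. We set $\Theta(t,\cdot)=0$ on the predictable
$\PP^0\otimes\ud t$-null set where it is not $F$-integrable. Then
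$f_t(\uu):=f(t,R_{t^-},\Theta(t,\cdot),\uu)$ is predictable for fixed $\uu\in U$,
and continuous in $\uu$ by dominated convergence. A real function that is measurable
in one variable and continuous in another, the latter ranging over a compact metric
space, has a measurable maximum and a measurable maximizer
\cite[Theorem 18.19]{AB}. So there is an effort $\hat\uu$ with
$f_t(\hat\uu_t)=\max_{\uu\in U}f_t(\uu)$, and it is admissible by Proposition
\ref{prop:adm}. We say that an effort \emph{realizes the essential supremum} if it
attains this maximum $\PP^0\otimes\ud t$-a.e.
\end{remark}

The next proposition is used for both verification and existence.

\begin{proposition}\label{prop:proj}
Let $\xi$ be $\F_T$-measurable, let $\phi$ be predictable with
$\int_0^T|\phi_t|\,\ud t<+\infty$, and put $Q_t=\xi-\int_t^T\phi_s\,\ud s$. Assume
that $\E[Q_T^*(1+C_T)]<+\infty$. Let $R$ be c\`adl\`ag adapted, and let
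$\Theta\in\hL$ and $M\in\mathcal L^\perp$ be such that
\begin{equation}\label{eq:RQ}
R_t=Q_t-(S_T-S_t),\qquad\text{where }S=\Theta*\tm-M .
\end{equation}
Then $R_t=\E[Q_t\,|\,\F_t]$. Moreover, for every predictable process $K$ and every
predictable field $H$,
\begin{align}
\E\int_0^TK_tQ_t\,\ud t&=\E\int_0^TK_tR_{t^-}\,\ud t
&&\text{if }\ \E\int_0^T|K_tQ_t|\,\ud t<+\infty,\label{eq:proj1}\\
\E\big[(HQ)*m_T\big]&=\E\big[(H(R_-+\Theta))*\nu^0_T\big]
&&\text{if }\ \E\big[|HQ|*m_T\big]<+\infty,\label{eq:proj2}
\end{align}
and, if $K\ge0$,
\begin{equation}\label{eq:jensen}
\E\int_0^TK_tR_{t^-}^2\,\ud A_t+\E\big[(K(R_-+\Theta)^2)*\nu^0_T\big]
\le\E\int_0^TK_tQ_t^2\,\ud C_t .
\end{equation}
\end{proposition}

\begin{proof}
The first claim holds because $S$ is a martingale. By Doob's inequality,
$S^*_T\in L^2$, so $(Q^*_T+S^*_T)(1+C_T)$ is integrable. This justifies the
computations below. Recall that a c\`adl\`ag path has countably many jumps.

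Fubini's theorem and the first claim give
$\E\int_0^TKQ\,\ud A=\E\int_0^TKR_-\,\ud A$ for bounded predictable $K$. In other
words, $R_-$ is the conditional expectation of $Q$, given the predictable
$\sigma$-field, under the finite measure $\PP^0(\ud\omega)\,\ud A_t$.

Now let $H$ be a bounded predictable field, so that $H\in\hL$. Orthogonality and
the isometry give the first equality below. Fubini's theorem and the martingale
property of $S$ give the second:
\[
\E\big[S_T\,(H*\tm_T)\big]=\E\big[(H\Theta)*\nu^0_T\big],\qquad
\E\big[S_T\,(H*\nu^0_T)\big]=\E\big[(HS_-)*\nu^0_T\big].
\]
The process $D=R-S$ is adapted, and it is continuous because $D_t=Q_t-S_T$. Hence it
is predictable, it equals $R_--S_-$, and
\[
\E\big[(HD)*m_T\big]=\E\big[(H(R_--S_-))*\nu^0_T\big].
\]
Since $Q=S_T+D$, adding these three equalities proves \eqref{eq:proj2} for bounded
$H$. The finite measures $\PP^0(\ud\omega)\,m(\ud t,\ud z)$ and
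$\PP^0(\ud\omega)\,\nu^0(\ud t,\ud z)$ agree on predictable sets. So $R_-+\Theta$ is
the conditional expectation of $Q$, given the $\sigma$-field of predictable sets,
under the first of them.

Formulas \eqref{eq:proj1} and \eqref{eq:proj2} now express the rule that a
measurable factor can be taken out of a conditional expectation. Formula
\eqref{eq:jensen} is the sum of the two conditional Jensen inequalities.
\end{proof}

Note that $M$ may jump at claim times, so $R_{T_i}$ need not equal
$R_{T_i^-}+\Theta(T_i,Z_i)$. The averaged identity \eqref{eq:proj2} is all we need.

\begin{theorem}[Verification Theorem]\label{thm:ver}
Under Assumption \ref{ass}, let
$(R,\Theta,M)\in\mathcal L^2\times\hL\times\mathcal L^\perp$ solve \eqref{eq:bsde}.
Then $R_t=W^{\mathbf 0}_t$ a.s. for each $t\in[0,T]$. An effort is optimal for
\eqref{eq:problem} if and only if it realizes the essential supremum.
\end{theorem}

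\begin{proof}
With the notation of Remark \ref{rem:sel}, put $\phi_t=\max_{\uu\in U}f_t(\uu)$ and
$Q_t=\Xi-\int_t^T\phi_s\,\ud s$. Then \eqref{eq:bsde} is \eqref{eq:RQ}.

We first check integrability. Let
$\chi=\Xi+2S^*_T+(\Theta^2*\nu^0_T)^{1/2}\in L^2$. By \eqref{eq:lip} and the
Cauchy--Schwarz inequality,
\[
\int_t^T\max_{\uu\in U}|f_s(\uu)|\,\ud s
\le2\int_t^T|R_s|\,\ud A_s+A_T^{1/2}(\Theta^2*\nu^0_T)^{1/2}.
\]
Hence $|R_t|\le(1+A_T)\chi+2\int_t^T|R_s|\,\ud A_s$. Gronwall's lemma, applied
backwards on each path, gives $R^*_T\le\chi e^{3A_T}$, and therefore
$Q^*_T\le2\chi e^{3A_T}$. In view of \eqref{eq:G}, each term below is bounded by a
constant multiple of $\chi e^{4A_T}(1+C_T)$. This variable is integrable, because
$e^{4A_T}(1+C_T)\in L^2$. In particular Proposition \ref{prop:proj} applies.

Fix an effort $\uu$ and write $G=G^{\uu}$. Both $G$ and $Q$ have finite variation,
and $Q$ is continuous. Integration by parts on each path gives
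\[
G_T\Xi-G_tQ_t=\int_t^TG_{s^-}\big(\phi_s+\alpha_s(\uu_s)Q_s\big)\ud s
-\int_t^T\!\!\int G_{s^-}\,p_s(z,\uu_s)\,Q_s\,m(\ud s,\ud z).
\]
Multiply by $\one_B$, where $B\in\F_t$, and take expectations. By Proposition
\ref{prop:proj} we may replace $Q_t$ by $R_t$ on the left, $Q_s$ by $R_{s^-}$ in the
first integral, and $Q_s\,m$ by $(R_{s^-}+\Theta)\,\nu^0$ in the second. Comparing
with \eqref{eq:f}, we obtain
\begin{equation}\label{eq:fund}
\E\big[G^{\uu}_T\,\Xi\,\big|\,\F_t\big]=G_t^{\uu}R_t
+\E\Big[\int_t^TG^{\uu}_s\big(\phi_s-f_s(\uu_s)\big)\ud s\,\Big|\,\F_t\Big].
\end{equation}
The integrand is nonnegative, and it vanishes for the effort $\hat\uu$ of Remark
\ref{rem:sel}.

For $\uu\in\mathcal U(t,\mathbf 0)$ we have $G_t^{\uu}=1$. So the left side of
\eqref{eq:fund} is at least $R_t$, with equality for $\uu=\hat\uu\one_{(t,T]}$. By
\eqref{eq:W}, $R_t=W_t^{\mathbf 0}$. Finally, \eqref{eq:G} and \eqref{eq:fund} at
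$t=0$ give, for every effort,
\[
\E^{\PP^{\uu}}\big[e^{-\eta Y_T^{\uu}}\big]
=\E[R_0]+\E\int_0^TG^{\uu}_s\big(\phi_s-f_s(\uu_s)\big)\ud s .
\]
Since $G^{\uu}>0$, the minimum $\E[R_0]$ is attained exactly when
$f_s(\uu_s)=\phi_s$ holds $\PP^0\otimes\ud s$-a.e.
\end{proof}

We turn to existence, taking the drift as the unknown.

\begin{theorem}\label{thm:ex}
Under Assumption \ref{ass}, the BSDE \eqref{eq:bsde} has a solution in
$\mathcal L^2\times\hL\times\mathcal L^\perp$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of predictable processes $\phi$ with
\[
\|\phi\|^2:=\E\int_0^Tw_{t^-}\frac{\phi_t^2}{\rho_t}\,\ud t<+\infty .
\]

\emph{Step 1: the equation with a given drift.}
Let $\phi\in\mathcal H$ and $Q_t=\Xi-\int_t^T\phi_s\,\ud s$. Since
$\int_0^Tw_t^{-1}\ud A_t\le1/3$, the Cauchy--Schwarz inequality shows that
$Q_T^*\in L^2$. Take c\`adl\`ag versions of
\[
S_t=\E[Q_0\,|\,\F_t]-\E[Q_0\,|\,\F_0],\qquad
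R_t=\E[Q_0\,|\,\F_t]+\int_0^t\phi_s\,\ud s .
\]
Then $R_t=Q_t-(S_T-S_t)$, and $R\in\mathcal L^2$ by Doob's inequality. By the
isometry, $\{H*\tm_T:H\in\hL\}$ is a closed subspace of $L^2$. Let $\Theta*\tm_T$ be
the orthogonal projection of $S_T$ on it, and put $M=\Theta*\tm-S$. For $I=H*\tm$
with $H\in\hL$, $s<t$ and $B\in\F_s$, the variable $\one_B(I_t-I_s)$ lies in that
subspace. Hence
\[
\E[\one_B(M_tI_t-M_sI_s)]=\E[M_T\one_B(I_t-I_s)]=0,
\]
that is, $M\in\mathcal L^\perp$. Thus \eqref{eq:RQ} holds and Proposition
\ref{prop:proj} applies. Define
\[
\Psi(\phi)_t=\max_{\uu\in U}f(t,R_{t^-},\Theta(t,\cdot),\uu).
\]
If $\Psi(\phi)=\phi$, then $(R,\Theta,M)$ solves \eqref{eq:bsde}. It remains to show
that $\Psi$ is a contraction of $\mathcal H$.

\emph{Step 2: Jensen's inequality.}
Let $\phi,\phi'\in\mathcal H$, and denote by $\delta$ the differences of the
associated objects. By linearity of $f$, \eqref{eq:lip} and $\lambda^0\le\rho$,
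\[
\frac{(\delta\Psi_t)^2}{\rho_t}\le2\rho_t(\delta R_{t^-})^2
+2\lambda^0_t\int\big(\delta R_{t^-}+\delta\Theta(t,z)\big)^2F(\ud z).
\]
The differences satisfy \eqref{eq:RQ} with $\xi=0$ and drift $\delta\phi$. So
\eqref{eq:jensen}, with $K=w_-$, yields
\begin{equation}\label{eq:step2}
\|\Psi(\phi)-\Psi(\phi')\|^2\le2\,\E\int_0^Tw_{t^-}(\delta Q_t)^2\,\ud C_t .
\end{equation}
For $\phi=0$ we have $Q\equiv\Xi$, and the same argument without differences gives
\[
\|\Psi(0)\|^2\le2\,\E\Big[\Xi^2\int_0^Tw_{t^-}\,\ud C_t\Big]
\le\tfrac23\,\E[\Xi^2w_T]<+\infty .
\]

\emph{Step 3: Hardy's inequality.}
Fix a path and put $X=\int_0^Tw_{t^-}(\delta Q_t)^2\,\ud C_t$, which is finite.
Recall that $\delta Q_T=0$, $\ud(\delta Q_t)=\delta\phi_t\,\ud t$ and
$\ud w=3w_-\,\ud C$. As in the usual proof of Hardy's inequality, we integrate by
parts:
\[
0=w_T(\delta Q_T)^2=(\delta Q_0)^2+3X+2\int_0^Tw_{t^-}\,\delta Q_t\,\delta\phi_t\,\ud t .
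\]
Since $\rho_t\,\ud t\le\ud C_t$, the Cauchy--Schwarz inequality gives
\[
3X\le2X^{1/2}\Big(\int_0^Tw_{t^-}\frac{(\delta\phi_t)^2}{\rho_t}\,\ud t\Big)^{1/2}.
\]
Hence $\E[X]\le\frac49\|\phi-\phi'\|^2$, and \eqref{eq:step2} becomes
\[
\|\Psi(\phi)-\Psi(\phi')\|^2\le\tfrac89\,\|\phi-\phi'\|^2 .
\]
As $\Psi(0)\in\mathcal H$, the map $\Psi$ sends $\mathcal H$ into itself, and
Banach's theorem provides a fixed point.
\end{proof}

The two theorems together give the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, which is the case under \eqref{eq:GEN}. Then
$W^{\mathbf 0}$ has a c\`adl\`ag version, and there exist $\Theta$ and $M$ such that
$(W^{\mathbf 0},\Theta,M)$ is the unique solution of \eqref{eq:bsde} in
$\mathcal L^2\times\hL\times\mathcal L^\perp$. Efforts that realize the essential
supremum exist and are admissible, and they are exactly the optimal prevention
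strategies.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:ver} and \ref{thm:ex} and Remark \ref{rem:sel}, only uniqueness
remains to be shown. For any two solutions, the first components are c\`adl\`ag
versions of $W^{\mathbf 0}$, hence indistinguishable. Subtracting the two equations
shows that the martingale $\delta\Theta*\tm-\delta M$ is continuous, of finite
variation and null at $0$. It therefore vanishes. By orthogonality and the isometry,
\[
\E\big[(\delta\Theta)^2*\nu^0_T\big]+\E\big[(\delta M_T)^2\big]=0 .
\]
So $\delta\Theta=0$ holds $\PP^0\otimes\nu^0$-a.e., and $\delta M=0$.
\end{proof}

\begin{remark}
The verification result \cite[Theorem 3.5]{CC} also assumes
$\E\int_0^T(\lambda^0_t)^2\ud t<+\infty$. This does not follow from \eqref{eq:GEN}:
take Poisson arrivals with $\lambda^0_t=t^{-1/2}$ for $t>0$ and bounded claims. The
proof above does not use that condition.
\end{remark}

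\begin{remark}
The terminal value enters the proofs only through \eqref{eq:G} and the fact that it
is a nonnegative $\F_T$-measurable variable in $L^4$. Consider the pure
self-protection problem of \cite[Section 4]{CC}, with retention level
$\vartheta\in[0,1]$ and an $\F_T$-measurable reimbursement $\xi\ge0$. Take
$U=[0,\zeta_1]\times\{0\}$ and replace $\Xi$ by
$e^{-\eta(\vartheta Y^{\mathbf 0}_T+\xi)}\le\Xi$. The same proofs then give, under
Assumption \ref{ass}, the BSDE characterization and the optimal strategies of
\cite[Theorem 4.1]{CC}.
\end{remark}

\appendix
\section{Comparison of the integrability conditions}\label{app}

The relaxed hypotheses of \cite[Remarks 3.7 and 3.9]{CC} include
\[
\E\big[e^{4\eta e^{rT}J_T}\big]<+\infty,\qquad
\E\big[e^{8\beta\Lambda_T}\big]<+\infty,
\]
where $\beta>0$ is such that, for some $\Phi>0$,
\[
\frac9\beta+\frac{\Phi^2(2+9\beta)}{\sqrt{\beta^2\Phi^2+4}-2}\,
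\exp\Big(\frac{\beta\Phi+2-\sqrt{\beta^2\Phi^2+4}}{2}\Big)<\frac12 .
\]
The first condition gives $\E[\Xi^4]<+\infty$. For $x>0$ we have
$\sqrt{x^2+4}\le2+x$ and $\sqrt{x^2+4}\le2+x^2/4$. Taking $x=\beta\Phi$, we see that
the left side of the last display is at least
\[
\frac9\beta+\frac{4(2+9\beta)}{\beta^2}>\frac{45}{\beta}.
\]
Hence $\beta>90$ and $8\beta>720>267$. The relaxed hypotheses therefore imply
Assumption \ref{ass}, and Theorem \ref{thm:main} holds under them as well.

\end{document}
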